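\documentclass[12pt]{article}

\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{condM}{Condition M}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ub}{\bar{u}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Sharp almost sure lower bounds for the empirical process in Mallows distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact almost sure lower envelope of the Mallows distance $d_2$ between an empirical distribution and its population, for every population of finite variance whose density is positive and continuous on an interval and monotone near its two ends. Within this class we give a necessary and sufficient condition, in terms of tail variances and the hazard function, for $n^{1/2}d_2$ to diverge almost surely. This completes a sufficient condition of Samworth and Johnson. Divergence in probability is not enough, even for log-concave densities: we construct examples in which $n^{1/2}d_2$ diverges in probability but has any prescribed finite lower limit. Positivity of the density cannot be dropped. For a density on a compact interval that is comparable to a product of distances to distinct interior points, divergence is almost sure if and only if there are at least five such points.
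\end{abstract}

\section{Introduction and main results}
\label{sec:intro}

The error of an estimator can be described by its typical size or by its behaviour along one growing sample, and the two descriptions need not agree. This paper asks how close the empirical distribution comes to the population, infinitely often, in the Mallows (or quadratic Wasserstein) metric.
\begin{definition}
The Mallows distance between distribution functions $F$ and $G$ of finite variance is
\[
d_2(F,G)=\biggl(\int_0^1\{F^{-1}(p)-G^{-1}(p)\}^2\,dp\biggr)^{1/2}.
\]
\end{definition}
Let $X_1,X_2,\ldots$ be independent with distribution function $F$, let $\hat F_n$ be the empirical distribution function of the first $n$ of them, and put
\[
T_n=n\,d_2^2(\hat F_n,F),\qquad \xi_p=F^{-1}(p),\qquad L=L_n=\log\log n .
\]
When $F$ has a density $f$, its two-sided hazard function is $h=f/\min(F,1-F)$. We write $J(F)=\int F(1-F)/f$, the integral being over the support, so that $J(F)$ is finite precisely when $\int dx/h(x)$ is.

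The typical size of $T_n$ is well understood. Limit laws were obtained by \citet{CH} and \citet{dBGU}, and \citet{BL} showed that finiteness of $J(F)$ governs the boundedness of $\ep T_n$. For the standard normal distribution, \citet{BF} proved that $\ep T_n\sim L_n$, and noted that $T_n\to\infty$ almost surely. Almost sure upper bounds are given by \citet{DM}.

Less is known about almost sure lower bounds. For the uniform distribution on $(0,1)$, $T_n$ is the Cram\'er--von Mises statistic, and $\liminf L_nT_n=1/8$ \citep{Mog}. We know of no exact envelope for populations with $J(F)=\infty$. As a partial converse to the limit theorem for $T_n$, Proposition~3.5 of \citet{SJ} states that $T_n\to\infty$ almost surely if $\var(X_1\mid X_1>t)\to\infty$. Its proof uses the decomposition
\begin{equation}
\label{eq:decomp}
T_n=e_n+\sum_{i=1}^n(X_{(i)}-a_i)^2,\qquad e_n=\sum_{i=1}^n\sigma_i^2,
\end{equation}
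where $a_i$ and $\sigma_i^2$ are the mean and variance of $F^{-1}(U)$ for $U$ uniform on the $i$th \emph{cell} $((i-1)/n,i/n)$. It discards the random sum and keeps only an extreme term of $e_n$. (The deterministic quantity $e_n$ is studied in its own right by \citealp{BJ}.) We write
\[
v_n=\sigma_1^2+\sigma_n^2
\]
for the sum of the two tail variances. Our aim is to determine how far this proposition can be improved, and in particular whether $J(F)=\infty$ suffices. We work under the regularity hypothesis of Theorem~2.5 of \citet{SJ}, with neither of the two tail conditions imposed there.

\begin{condM}
$F$ has finite variance and is concentrated on an interval $(\xi_0,\xi_1)$, possibly unbounded. On this interval it has a positive continuous density, which is monotone near each end.
\end{condM}

We have three groups of results.
\begin{enumerate}
\item Under Condition~M, Theorem~\ref{thm:main} identifies a deterministic sequence $b_n$ with $\liminf T_n/(e_n+b_n)=1$ almost surely. One consequence, whether or not the support is bounded, is that
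\[
\liminf_{n\to\infty}\,(n\log\log n)^{1/2}d_2(\hat F_n,F)=(\xi_1-\xi_0)/\sqrt8\quad\text{a.s.}
\]
\item Under Condition~M, Theorem~\ref{thm:crit} shows that $n^{1/2}d_2(\hat F_n,F)\to\infty$ almost surely if and only if
\[
v_n+\int_{\xi_{1/n}}^{\xi_{1-1/n}}\frac{dx}{h(x)+(\log\log n)^{1/2}}\to\infty .
\]
The truncation of the hazard integral matters. In Theorem~\ref{thm:example} we construct log-concave densities for which $J(F)=\infty$ and $T_n\to\infty$ in probability, while $\liminf T_n$ is any prescribed number in $[0,\infty)$.
\item Section~\ref{sec:zeros} treats densities on a compact interval that are comparable to $\prod_{j=1}^m|x-z_j|^\alpha$, with distinct interior zeros $z_j$ and $\alpha\ge1$. Here the above criterion fails. Almost sure divergence holds exactly when $m\ge3$ if $\alpha>1$, and exactly when $m\ge5$ if $\alpha=1$.
\end{enumerate}

The passage from small ball probabilities to lower envelopes is classical; see \citet{Mog} and \citet{Er}. Small ball asymptotics for fixed, sufficiently integrable weights are also known \citep{LN}. In our setting the weight changes with $n$, may be very irregular and need not have an integrable limit. In addition, the extreme order statistics may dominate, and these have no Gaussian approximation.

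\section{The almost sure lower envelope of $d_2(\hat F_n,F)$}
\label{sec:envelope}

Condition~M is assumed in this section and the next. The positive constants $c$ and $C$ may depend on $F$ and may change from line to line, and inequalities involving $n$ are asserted for large $n$. Write $Q=F^{-1}$, $q=Q'$ and $\ub=u(1-u)$. Let $X_i=Q(U_i)$, where the $U_i$ are uniform with empirical distribution function $\hat U_n$, and put $S_n(u)=n\{\hat U_n(u)-u\}$.

We need two known results. The first is due to \citet{Cs} for $L/n\le u\le1-L/n$, and extends to the remaining $u$ by monotonicity of $\hat U_n$. The second is due to \citet{MvZ}.

\begin{lemma}
\label{lem:csaki}
Almost surely, for all large $n$, we have $S_n(u)^2\le CL(n\ub+L)$ for every $u\in[0,1]$.
\end{lemma}

\begin{lemma}
\label{lem:mvz}
For each $n$, the process $S_n$ can be coupled with a Brownian bridge $B$ so that, for $1\le d\le n$ and $x\ge0$,
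\[
\pr\Bigl(\sup_{\min(u,1-u)\le d/n}|S_n(u)-n^{1/2}B(u)|>C\log d+x\Bigr)\le Ce^{-cx}.
\]
\end{lemma}

Put $\Delta_n(u)=L+\log(1+n\ub)$. Taking $x=3L/c$ and summing over dyadic $d$ gives
\begin{equation}
\label{eq:couple}
\pr\bigl(|S_n-n^{1/2}B|\le C\Delta_n\text{ on }[0,1]\bigr)\ge1-C(\log n)^{-2}.
\end{equation}

To define the envelope, let $\kappa=\kappa_n=L^8$ and $M_n=[\kappa/n,1-\kappa/n]$. Let $q_n(u)$ be the smaller of $q(u)$ and the value of $q$ at the point of $M_n$ nearest to $u$. Set
\[
\|x\|_n^2=\int_0^1x^2q_n^2,\qquad G_n=\|B\|_n^2,\qquad J_n=\ep G_n=\int_0^1\ub\,q_n(u)^2\,du,
\]
and
\[
\Lambda_n(\lambda)=-\log\ep e^{-\lambda G_n},\qquad b_n(x)=\sup_{\lambda>0}\frac{\Lambda_n(\lambda)-x}{\lambda},\qquad b_n=b_n(L_n).
\]
Lemma~\ref{lem:ball} will show that $b_n$ is asymptotic to the $(1/\log n)$-quantile of $G_n$. A formula in terms of $h$, for hazard functions monotone near each end, is given in Theorem~\ref{thm:explicit}.

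\begin{theorem}
\label{thm:main}
Under Condition~M,
\[
\liminf_{n\to\infty}\frac{n\,d_2^2(\hat F_n,F)}{e_n+b_n}=1\quad\text{a.s.}
\]
More precisely:

(a) Almost surely, $T_n\ge e_n+(1-o(1))b_n$.

(b) There are integers $n_k$, with $\log n_k\sim k\log k$ and $n_k/n_{k-1}\ge k^{1/2}$ for large $k$, such that for every set $\K$ of positive integers with $\sum_{k\in\K}1/k=\infty$,
\[
\liminf_{k\in\K}\,T_{n_k}/(e_{n_k}+b_{n_k})\le1\quad\text{a.s.}
\]
\end{theorem}

The proof follows Lemma~\ref{lem:edge}. We begin with the Gaussian problem.

Fix $u_0$ such that $q$ is monotone on $(0,2u_0]$ and on $[1-2u_0,1)$. Then $q_n$ is monotone there too, and $q_n$ increases to $q$ with $n$. In the variable $t=\log\{u/(1-u)\}$, the process $V(t)=B(u)/\ub^{1/2}$ is the stationary solution of $dV=-\frac12V\,dt+dW$, where $W$ is a Brownian motion. Moreover,
\[
G_n=\int_\re w_nV^2,\qquad J_n=\int_\re w_n,\qquad\text{where }w_n(t)=\{\ub\,q_n(u)\}^2 .
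\]
We also write $w(t)=\{\ub\,q(u)\}^2$. Since $\log\ub$ is a Lipschitz function of $t$, monotonicity near the ends and compactness elsewhere give, for every integer $j$,
\begin{equation}
\label{eq:nbr}
\sup_{[j,j+1]}w_n\le C\max\Bigl(\inf_{[j-1,j]}w_n,\ \inf_{[j+1,j+2]}w_n\Bigr).
\end{equation}
The same holds for $w$. In particular $\sup w_n\le CJ_n$, and clearly $J_n\ge c$.

The next lemma uses the differential equation method of \citet{CM}, in Riccati form.

\begin{lemma}
\label{lem:riccati}
Let $y\ge0$ be bounded and integrable on $\re$, let $\lambda>0$, and put $g=\{(1+8\lambda y)^{1/2}-1\}/2$. Then
\[
\frac12\int g\ \le\ -\log\ep\exp\Bigl(-\lambda\int yV^2\Bigr)\ \le\ \frac12\int g+\frac14\,\mathrm{TV}\{\log(1+g)\},
\]
where $\mathrm{TV}$ denotes total variation.
\end{lemma}
\begin{proof}
Restricting $\log(1+g)$ to a long interval and mollifying does not increase its total variation, and changes $y$ and $g$ arbitrarily little in $L^1$. So we may take $g$ smooth with compact support.

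Let $\phi$ vanish to the right of the support and solve
\[
\phi'=\phi^2+\phi-2\lambda y=(\phi-g)(1+\phi+g).
\]
Then $0\le\phi\le\max g$, and $\phi$ decays exponentially at $-\infty$. By It\^o's formula,
\[
\exp\Bigl(-\lambda\int_s^tyV^2-\tfrac12\phi(t)V(t)^2+\tfrac12\int_s^t\phi\Bigr),\qquad t\ge s,
\]
is a bounded martingale. Letting $s\to-\infty$ and $t\to\infty$ shows that the quantity to be bounded equals $\frac12\int\phi$.

Since $\phi'\le(\phi-g)(1+2\phi)$, we have $\phi-g\ge\frac12\{\log(1+2\phi)\}'$, and the right-hand side integrates to zero. This is the lower bound. For the upper bound, $\phi-g=\{\log(1+\phi+g)\}'-g'/(1+\phi+g)$, so
\[
\int(\phi-g)\le\int\frac{\max(-g',0)}{1+g}=\frac12\mathrm{TV}\{\log(1+g)\}.\qedhere
\]
\end{proof}

Let $\Gamma_n(\lambda)=\frac12\int g$, where $g$ is formed from $y=w_n$. Since $g^2+g=2\lambda w_n$, the function $g$ is comparable to $\min\{\lambda w_n,(\lambda w_n)^{1/2}\}$, and
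\begin{equation}
\label{eq:scale}
a^{1/2}\Gamma_n(\lambda)\le\Gamma_n(a\lambda)\le a\Gamma_n(\lambda)\qquad(a\ge1).
\end{equation}
Apply the lower bound of Lemma~\ref{lem:riccati} to $w_n$, and the upper bound to the step function equal to $\sup_{[j,j+1]}w_n$ on $[j,j+1)$. By (\ref{eq:nbr}),
\begin{equation}
\label{eq:twosided}
\Gamma_n(\lambda)\le\Lambda_n(\lambda)\le\sum_j\sup_{[j,j+1]}g\le C\Gamma_n(\lambda).
\end{equation}

\begin{lemma}
\label{lem:ball}
(a) $J_n\le CLb_n$.

(b) $b_n(x')\le b_n(x)\le(x'/x)^Cb_n(x')$ for $0<x\le x'$.

(c) For each $\delta\in(0,1)$ there is a $\gamma\in(0,1)$ such that, for large $n$,
\[
\pr\{G_n\le(1-\delta)b_n\}\le(\log n)^{-1-\gamma},\qquad\pr\{G_n\le(1+\delta)b_n\}\ge(\log n)^{-1+\gamma}.
\]
\end{lemma}
\begin{proof}
Since $w_n\le CJ_n$, we have $\Gamma_n(\lambda)\ge c\min\{\lambda J_n,(\lambda J_n)^{1/2}\}$. Thus $\Lambda_n(\lambda)\ge2L$ for $\lambda=CL^2/J_n$, which proves (a).

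The Karhunen--Lo\`eve expansion gives $\Lambda_n(\lambda)=\frac12\sum_j\log(1+2\lambda\theta_j)$, with $\theta_j\ge0$ and $\sum\theta_j=J_n$. Put $y_j=2\lambda\theta_j/(1+2\lambda\theta_j)$. Then
\[
\lambda\Lambda_n'=\tfrac12\sum y_j,\qquad-\lambda^2\Lambda_n''=\tfrac12\sum y_j^2,\qquad\Lambda_n-\lambda\Lambda_n'\ge\tfrac14\sum y_j^2 .
\]
The function $\Lambda_n-\lambda\Lambda_n'$ increases from $0$ to $\infty$. Let $\lambda$ be the point where it equals $x$, so that $b_n(x)=\Lambda_n'(\lambda)$ and $b_n'(x)=-1/\lambda$. By (\ref{eq:scale}) and (\ref{eq:twosided}) there is a constant $a>1$ with $\Lambda_n(\lambda/a)\le\Lambda_n(\lambda)/2$. As $\lambda\Lambda_n'(\lambda)$ is increasing,
\[
\lambda b_n(x)\log a\ge\Lambda_n(\lambda)-\Lambda_n(\lambda/a)\ge x/2 .
\]
Hence $-b_n'(x)/b_n(x)\le C/x$, which proves (b).

Markov's inequality gives $\pr\{G_n\le b_n(x)\}\le e^{-x}$. Under the measure with density $\exp\{\Lambda_n(\lambda)-\lambda G_n\}$, the variable $G_n$ has mean $b_n(x)$ and variance at most $2x/\lambda^2$. With tilted probability at least $1/2$, it therefore lies within $2x^{1/2}/\lambda\le Cx^{-1/2}b_n(x)$ of $b_n(x)$. Undoing the tilt,
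\[
\pr\{G_n\le(1+Cx^{-1/2})b_n(x)\}\ge\tfrac12\exp(-x-2x^{1/2}).
\]
Part (c) follows from (b) on taking $x=(1+\gamma)L$ and $x=(1-2\gamma)L$, with $\gamma$ small.
\end{proof}

The bound $w_n\le CJ_n$ at the endpoints of $M_n$ shows that
\begin{equation}
\label{eq:outside}
q_n^2\le CJ_nn^2/\kappa^2\quad\text{outside }M_n.
\end{equation}
Also, $\Delta_n^2\le CL^2$ outside $M_n$ and $\Delta_n(u)^2\le CL^2n\ub/\kappa$ on $M_n$. By Lemma~\ref{lem:ball}(a),
\begin{equation}
\label{eq:error}
\|1\|_n^2\le\|\Delta_n\|_n^2\le CnJ_nL^2/\kappa=o(nb_n).
\end{equation}

We now linearise the Mallows distance. Put
\[
\tilde q(u)=2\int_0^1(1-s)\,q\bigl(u+sS_n(u)/n\bigr)\,ds,
\]
which is an average of $q$ between $u$ and $\hat U_n(u)$. If $S_n$ vanishes at both endpoints of an interval $I$, for instance $I=[0,1]$, then
\begin{equation}
\label{eq:identity}
n\int_I\{Q(\hat U_n^{-1}(p))-Q(p)\}^2\,dp=\frac1n\int_IS_n^2\,q\,\tilde q .
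\end{equation}
Indeed, the square on the left is the integral of $2q(u)q(v)$ over the pairs with $\hat U_n^{-1}(p)\le u<v<p$ or $p<v<u<\hat U_n^{-1}(p)$. For fixed $(u,v)$, the admissible $p$ form a set of length $|\hat U_n(u)-v|$ if $v$ lies between $u$ and $\hat U_n(u)$, and there are none otherwise. Fubini's theorem gives (\ref{eq:identity}). The argument needs only that $Q$ be increasing and locally absolutely continuous. It therefore also applies to a primitive $Q_n$ of $q_n$, with $\tilde q_n$ defined in the same way.

\begin{lemma}
\label{lem:linear}
Almost surely, uniformly over intervals $I\subset[0,1]$,
\[
\int_IS_n^2\,q_n\tilde q_n=(1+o(1))\int_IS_n^2\,q_n^2+o(nb_n).
\]
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:csaki} throughout. Where $\min(u,1-u)\le L^6/n$, we have $S_n^2\le CL^7$, so the interval between $u$ and $\hat U_n(u)$ misses $M_n$. By (\ref{eq:outside}), this region contributes at most $CnJ_nL^{-3}=o(nb_n)$ to either integral.

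Elsewhere, $S_n(u)^2\le CnL\ub$ and $|S_n(u)|/n\le\eta\min(u,1-u)$, with $\eta=CL^{-5/2}$. On $[u_0,1-u_0]$, continuity gives $\tilde q_n/q_n\to1$ uniformly. For $L^6/n\le u\le u_0$, both $q_n(u)$ and $\tilde q_n(u)$ lie between $q_n((1-\eta)u)$ and $q_n((1+\eta)u)$. The two integrals over this region therefore differ by at most
\[
CnL\int_0^{u_0}u\,\bigl|q_n((1+\eta)u)^2-q_n((1-\eta)u)^2\bigr|\,du .
\]
The difference inside has constant sign, so changing variables in its two terms bounds this expression by $CnL\eta J_n=o(nb_n)$. The right end is treated in the same way.
\end{proof}

It remains to deal with the extreme order statistics. The Cauchy--Schwarz inequality bounds $\sigma_i^2$ by $n^{-1}$ times the integral of $q^2$ over the $i$th cell. Hardy's inequality, used as in Lemma~3.3 of \citet{SJ}, gives $\sigma_1^2\le4n\int_0^{1/n}u^2q(u)^2\,du$, and similarly for $\sigma_n^2$. Hence
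\begin{equation}
\label{eq:en}
e_n\le C\int_\re\min\{n\ub,(n\ub)^{-1}\}\,w(t)\,dt .
\end{equation}
Call an end of $(0,1)$ \emph{thin} if $q$ is unbounded there. If the left end is thin, then $q$ is nonincreasing near $0$, so $uq(u)\le2\{Q(u)-Q(u/2)\}$ for small $u$. For $U$ uniform on $(0,1/n)$, the $L^2$ norm of $Q(U)-Q(U/2)$ is at most $(1+\sqrt2)\sigma_1$. Therefore
\begin{equation}
\label{eq:thin}
\frac{q(1/n)^2}{3n^2}\le n\int_0^{1/n}u^2q(u)^2\,du\le24v_n ,
\end{equation}
and likewise at a thin right end.

Let $\omega(j)$ be the largest of the numbers $\{q(1/j)/j\}^2$ and $\{q(1-1/j)/j\}^2$ that belong to thin ends, with $\omega=0$ if neither end is thin. Put $K=K_n=\lceil\kappa_n\rceil$, and call $n$ \emph{good} if
\[
\Omega_n:=\max_{n/K\le j\le n}\omega(j)\le L^{1/2}(e_n+b_n).
\]
However irregular the tails may be, good integers are plentiful.

\begin{lemma}
\label{lem:good}
For every large $N$, the interval $[N/K_N^{21},N]$ contains a good integer.
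\end{lemma}
\begin{proof}
Let $n$ maximise $j^{1/20}\omega(j)$ over $2\le j\le N$. If $n\ge N/K_N^{21}$, then $\Omega_n\le K_n^{1/20}\omega(n)\le CL_n^{2/5}e_n$ by (\ref{eq:thin}), so $n$ is good. Otherwise $1/n\in M_N$, whence $\omega(n)\le4\sup w_N\le CL_Nb_N$. In that case maximality gives $\Omega_N\le\omega(n)/K_N\le b_N$, so $N$ is good.
\end{proof}

\begin{lemma}
\label{lem:edge}
Fix $\delta>0$, and let $U'_{(1)}<\cdots<U'_{(K)}$ be the order statistics of $K$ independent uniform points in $(0,K/n)$. As $n\to\infty$ through good integers,
\[
\pr\Bigl(\sum_{i=1}^K\{Q(U'_{(i)})-a_i\}^2\le\delta(e_n+b_n)\Bigr)\ge e^{-o(L)} .
\]
The analogous statement holds at the right end.
\end{lemma}
\begin{proof}
If the end is not thin, the sum is at most $CK^3/n^2=o(b_n)$. Suppose that it is thin, and put $r=\lfloor L^{3/4}\rfloor$. Cut $(0,K/n)$ at the points $j_l/n$, where $j_0=0$ and
\[
j_{l+1}=\min\{K,\ j_l+\max(1,\lfloor j_l/r\rfloor)\}.
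\]
There are at most $Cr\log K$ pieces. By Stirling's formula, the probability that every piece receives exactly its expected number $k_l=j_{l+1}-j_l$ of points is at least $\prod_l(ek_l^{1/2})^{-1}=e^{-o(L)}$. Condition on this event, so that the pieces carry independent uniform samples.

The first $r$ pieces are single cells. For $i\le r$, the variable $Q(U'_{(i)})$ thus has mean $a_i$, variance $\sigma_i^2$ and a density that is monotone on its support. We claim that for fixed $s>0$, the probability $\pi=\pr(|Y|\le s)$ is bounded away from zero over all standardised variables $Y$ with monotone density. We may suppose the density nonincreasing, so that it is at most $\pi/s$ on $(s,\infty)$. Then $\pr(Y>0)\le\pi+x\pi/s+x^{-2}$ for every $x>0$. If $\pi\to0$ along a sequence, then $\pr(Y>0)\to0$. Hence $\ep Y_+\le\pr(Y>0)^{1/2}\to0$, whereas $\ep Y_-\ge s-o(1)$. This contradicts $\ep Y=0$ and proves the claim. It follows that the first $r$ terms sum to at most $\delta e_n/2$ with probability at least $e^{-O(r)}=e^{-o(L)}$.

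For a later piece, $k_l\le j_l/r$. Write $a_i=Q(p_i)$, with $p_i$ in the $i$th cell. Each order statistic in the piece has its mean in its own cell and variance at most $k_l/n^2$. The expected contribution of the piece is therefore at most
\[
2q(j_l/n)^2k_l^2/n^2\le C\omega(\lceil n/j_l\rceil)/r^2\le C\Omega_n/r^2 .
\]
The total over the later pieces is at most $C\Omega_n(\log K)/r=o(e_n+b_n)$. Markov's inequality and independence finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(a) The lower bound.} With $p_i$ as above, $|X_{(i)}-a_i|\ge|Q_n(U_{(i)})-Q_n(p_i)|$, because $q\ge q_n$. The squared oscillations of $Q_n$ over the cells sum to at most $\|1\|_n^2/n=o(b_n)$. By (\ref{eq:decomp}), the triangle inequality, (\ref{eq:identity}) and Lemma~\ref{lem:linear},
\begin{equation}
\label{eq:lower}
T_n\ge e_n+(1-o(1))\|S_n\|_n^2/n-o(b_n)\quad\text{a.s.}
\end{equation}
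Fix $\delta\in(0,1)$. It suffices to show that, almost surely, only finitely many $n$ satisfy
\begin{equation}
\label{eq:bad}
\|S_n\|_n^2\le(1-\delta)nb_n .
\end{equation}

The norms can change abruptly with $n$, so we choose blocks adapted to them. Let $\rho_n$ be the product of the suprema of $q_n$ over $(0,u_0]$ and $[1-u_0,1)$. This sequence is nondecreasing, and $q_N/q_n\le\rho_N/\rho_n$ for $n\le N$. At a thin left end, finiteness of the mean gives $uq(u)\le2\{Q(u)-Q(u/2)\}\le C/u$, and similarly on the right. Thus $\rho_n\le Cn^4$. Every $n$ in the block
\[
\mathcal{B}_j=\{n:(1+\delta)^j\le n\rho_n^2<(1+\delta)^{j+1}\}
\]
therefore has $\log n\ge c\delta j$. Split $\mathcal{B}_j$ into at most $CL^2$ intervals, each of length at most $N/L_N^2$, where $N$ is the last point of the interval.

Suppose that (\ref{eq:bad}) holds somewhere in such an interval, and let $\tau$ be the first such time. By Lemma~\ref{lem:ball}(b), $b_\tau\le b_N(L_\tau)=(1+o(1))b_N$. Also $q_N^2\le(1+\delta)q_\tau^2$, so $\|S_\tau\|_N^2\le(1-\delta^2+o(1))Nb_N$. Given the sample up to time $\tau$, the mean of $\|S_N-S_\tau\|_N^2$ is $(N-\tau)J_N=o(Nb_N)$. So the probability that $\tau$ exists is at most
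\[
2\,\pr\{\|S_N\|_N^2\le(1-\delta^2/2)Nb_N\}\le C(\log N)^{-1-\gamma},
\]
by (\ref{eq:couple}), (\ref{eq:error}) and Lemma~\ref{lem:ball}(c). The probability that (\ref{eq:bad}) holds somewhere in $\mathcal{B}_j$ is thus $O(j^{-1-\gamma/2})$, and the Borel--Cantelli lemma applies.

\textbf{(b) Attainment.} Let $n_k$ be a good integer supplied by Lemma~\ref{lem:good} with $N=k^k$. This sequence has the stated growth. Fix $\delta\in(0,1)$ and write
\[
n=n_k,\qquad m=n_{k-1},\qquad\nu=n-m-2K,\qquad I=[K/n,1-K/n].
\]
Note that $L\sim\log k$ and $m/n\le k^{-1/2}$. Let $u\mapsto u'$ be the increasing affine map of $I$ onto $[0,1]$.

Let $D_k$ be the event that $U_1,\ldots,U_m$ lie in $I$ and $\|S_m\|_n^2\le nb_n/L$. Since $mK/n\to0$ and $\ep\|S_m\|_n^2=mJ_n\le CmLb_n$, we have $\pr(D_k)\to1$. Let $E_k$ be the event that the new points $U_{m+1},\ldots,U_n$ have the following properties.
\begin{enumerate}
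\item[(i)] Exactly $K$ of them fall on each side of $I$.
\item[(ii)] Each of these two groups satisfies the inequality in Lemma~\ref{lem:edge}.
\item[(iii)] The centred counting process $S'_\nu$ of the other $\nu$ points, after they are mapped to $[0,1]$, satisfies $\int_IS'_\nu(u')^2q(u)^2\,du\le(1+2\delta)nb_n$.
\end{enumerate}
By Poisson approximation, (i) has probability at least $c/K$. Given (i), the three groups are independent uniform samples, and (ii) has probability at least $e^{-o(L)}$.

For (iii), apply (\ref{eq:couple}) to couple $S'_\nu$ with a Brownian bridge $B'$. The error is negligible by (\ref{eq:error}), since $\Delta_\nu(u')\le\Delta_n(u)$. The process $(1-2K/n)^{1/2}B'(u')$ has the law of $B$ minus its linear interpolant between the endpoints of $I$, and this difference is independent of the interpolant. Since $\nu\le n-2K$ and $I\subset M_n$, the inequality of \citet{And} gives
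\[
\pr\Bigl(\nu\int_IB'(u')^2q(u)^2\,du\le(1+\delta)nb_n\Bigr)\ge\pr\{G_n\le(1+\delta)b_n\}\ge(\log n)^{-1+\gamma}.
\]
The coupling fails with probability $O((\log n)^{-2})$. Altogether, $\pr(E_k)\ge(\log n)^{-1+\gamma/2}\ge1/k$ for large $k$.

The events $E_k$ are independent, and $D_k$ is independent of $(E_l)_{l\ge k}$. For a finite set of indices, decomposing according to the last $E_k$ that occurs gives
\[
\pr\Bigl(\bigcup(D_k\cap E_k)\Bigr)\ge\min\pr(D_k)\cdot\pr\Bigl(\bigcup E_k\Bigr).
\]
Hence, almost surely, $D_k\cap E_k$ occurs for infinitely many $k\in\K$.

On $D_k\cap E_k$, the cells outside $I$ contribute at most $e_n+2\delta(e_n+b_n)$ to $T_n$. The process $S_n$ vanishes at the endpoints of $I$, so $q\tilde q=q_n\tilde q_n$ on $I$. Moreover,
\[
S_n(u)=S'_\nu(u')+S_m(u)+m(u-u')\qquad(u\in I),
\]
with $m|u-u'|\le1$. By (\ref{eq:error}), (\ref{eq:identity}) and Lemma~\ref{lem:linear}, the interval $I$ contributes at most $(1+3\delta)b_n$ when $k$ is large. Thus $T_n\le(1+5\delta)(e_n+b_n)$, as required.
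\end{proof}

\begin{corollary}
\label{cor:value}
Under Condition~M, almost surely,

(a) $\liminf T_n=\liminf(v_n+b_n)$;

(b) $\liminf L_nT_n=(\xi_1-\xi_0)^2/8$.

In both statements the common value may be infinite.
\end{corollary}
\begin{proof}
(a) One inequality is immediate from Theorem~\ref{thm:main}(a). For the other, suppose that $v_N+b_N\to\ell<\infty$ along a subsequence. Then $J_N=O(L_N)$. By (\ref{eq:thin}) and monotonicity, the integral of $\ub^2q(u)^2$ outside $M_N$ is $O(\kappa_N^3/N)$. Let $\K_N=\{k:N^{1/3}\le n_k\le N^{1/2}\}$. Since $n_k$ grows at least geometrically, (\ref{eq:en}) yields
\[
\sum_{k\in\K_N}e_{n_k}\le O(\kappa_N^3N^{-1/2})+CJ_N=O(L_N).
\]
So all but $O(L_N^3)$ of the indices in $\K_N$ satisfy $e_{n_k}\le L_N^{-2}$. The indices in $\K_N$ are of order $(\log N)/L_N$, and the sum of their reciprocals tends to $\log(3/2)$, even after the exceptional ones are removed. For each of them, $b_{n_k}\le b_N(L_{n_k})=(1+o(1))b_N$.

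Taking the union over a sparse sequence of $N$, we obtain a set $\K$ with $\sum_{\K}1/k=\infty$, along which
\begin{equation}
\label{eq:K}
e_{n_k}=o(1/L_{n_k})\quad\text{and}\quad\limsup b_{n_k}\le\ell .
\end{equation}
Theorem~\ref{thm:main}(b) now gives $\liminf T_n\le\ell$.

(b) Put $R=\xi_1-\xi_0=\int w^{1/2}$. For $s>0$, Fatou's lemma gives $\liminf\Gamma_n(sL^2)/L\ge R(s/2)^{1/2}$. Hence
\[
\liminf Lb_n\ge\sup_{s>0}\{R(s/2)^{1/2}-1\}/s=R^2/8,
\]
which settles the case $R=\infty$.

If $R<\infty$, then $\sum_j\sup_{[j,j+1]}w^{1/2}<\infty$ by (\ref{eq:nbr}). Given $\epsilon>0$, there is therefore a step function $y\ge w$, with values $y_j$ on an equally spaced grid, such that $\int y^{1/2}\le R+\epsilon$. Lemma~\ref{lem:riccati} gives
\[
\Lambda_n(\lambda)\le(R+\epsilon)(\lambda/2)^{1/2}+\tfrac12\sum_j\log\{1+(2\lambda y_j)^{1/2}\}.
\]
The last sum is $o(\lambda^{1/2})$ as $\lambda\to\infty$, by dominated convergence. It follows that $Lb_n\to R^2/8$. Since $v_n+b_n$ is bounded, a set $\K$ satisfying (\ref{eq:K}) exists, and Theorem~\ref{thm:main} completes the proof.
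\end{proof}

\section{The hazard function and almost sure divergence}
\label{sec:hazard}

We now translate the results of Section~\ref{sec:envelope} into statements about $h$. With $x=Q(u)$, the translation rests on the relations
\begin{equation}
\label{eq:dict}
dx=w^{1/2}\,dt,\qquad h\,w^{1/2}=\max(u,1-u)\in[1/2,1].
\end{equation}
The first theorem supplies the term that is missing from Proposition~3.5 of \citet{SJ}.

\begin{theorem}
\label{thm:crit}
Assume Condition~M, and let
\[
A_n=\int_{\xi_{1/n}}^{\xi_{1-1/n}}\frac{dx}{h(x)+(\log\log n)^{1/2}} .
\]
If $v_n+A_n\to\infty$, then $n^{1/2}d_2(\hat F_n,F)\to\infty$ almost surely. Otherwise, $\liminf n^{1/2}d_2(\hat F_n,F)$ is almost surely a finite constant.
\end{theorem}
\begin{proof}
Put $A_n'=\Gamma_n(L)/L$. By (\ref{eq:scale}) and (\ref{eq:twosided}), $\Lambda_n(sL)\le C\max(s,s^{1/2})LA_n'$ for all $s>0$. Therefore
\[
A_n'-1\le b_n\le C\{A_n'+(A_n')^2\},
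\]
and $b_n$ and $A_n'$ are bounded along the same subsequences. Moreover, by (\ref{eq:dict}),
\[
A_n'\asymp\int_\re\min\{w_n,(w_n/L)^{1/2}\}\,dt,\qquad A_n\asymp\int_{|t|\le\log(n-1)}\min\{w,(w/L)^{1/2}\}\,dt .
\]
We have $w_n\le w$. Also $q_n(u)\le q(v)$ whenever $u\le1/n\le v\le2/n$, whichever way $q$ is monotone. Since $\ub$ decays exponentially in $|t|$, the part of the first integral with $u<1/n$ is at most $C$ times the part of the second with $1/n\le u\le2/n$. The right end is similar, so $A_n'\le CA_n$. If $v_n+A_n$ has a bounded subsequence, then so does $v_n+b_n$, and Corollary~\ref{cor:value}(a) shows that $\liminf T_n$ is a finite constant.

Conversely, suppose that $v_N+b_N$ has a bounded subsequence. For large $N$ in this subsequence, the proof of Corollary~\ref{cor:value}(a) provides $n\in[N^{1/3},N^{1/2}]$ with $v_n\le e_n\le1$. As $[1/n,1-1/n]\subset M_N$ and $L_n\sim L_N$, we have $A_n\le CA_N'=O(1)$. So $v_n+A_n$ does not tend to infinity.
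\end{proof}

When the hazard function is monotone near each end, as it is for every log-concave density, the envelope is explicit.

\begin{theorem}
\label{thm:explicit}
Assume Condition~M, and suppose that $h$ is monotone near each end of the support. Define $\beta_n=\sup_{\lambda>0}\{\Gamma_n^*(\lambda)-\log\log n\}/\lambda$, where
\[
\Gamma_n^*(\lambda)=\frac14\int_{\xi_{1/n}}^{\xi_{1-1/n}}\bigl[\{h(x)^2+8\lambda\}^{1/2}-h(x)\bigr]\,dx .
\]
Then $e_n+\beta_n\sim e_n+b_n$, and hence $\liminf T_n/(e_n+\beta_n)=1$ almost surely.
\end{theorem}
\begin{proof}
Fix $\epsilon\in(0,1)$. There is a function between $w_n$ and $(1+\epsilon)w_n$ that is monotone on each of finitely many intervals, whose number is bounded in $n$. To construct it, use a step function on a large compact interval and $h^{-2}$ beyond it; but outside $M_n$, at an end where $q_n$ is constant, use $w_n$ itself. Lemma~\ref{lem:riccati} and the bound $\sup g\le C\Gamma_n$ from (\ref{eq:twosided}) give
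\[
\Gamma_n\le\Lambda_n\le(1+\epsilon)\Gamma_n+C_\epsilon\log(1+C\Gamma_n)\le(1+2\epsilon)\Gamma_n+C_\epsilon' .
\]

Next we compare $\Gamma_n$ with $\Gamma_n^*$. Replacing $h$ by $w^{-1/2}$ changes $\Gamma_n^*$ by at most $\frac14\int|w^{-1/2}-h|\,dx=\frac12\log2$, and makes its part over $M_n$ equal to that of $\Gamma_n$. Thus
\[
|\Gamma_n^*(\lambda)-\Gamma_n(\lambda)|\le1+C(\lambda w_n^*)^{1/2}\log\kappa,
\]
where $w_n^*$ is the maximum of $w$ over $1/n\le\min(u,1-u)\le\kappa/n$.

Consider the end at which this maximum is attained. If $h$ decreases towards that end, then the end is thin, and $w_n^*\le Cv_n$ by (\ref{eq:thin}) and (\ref{eq:dict}). If $h$ increases towards it, then $w_n\ge cw_n^*$ on a $t$-interval of length $\frac12\log n$. In that case $\Gamma_n(1/w_n^*)\ge c\log n$, so $b_n\ge w_n^*$. In both cases $w_n^*\le C(e_n+b_n)$. Since $\log^2\kappa=o(L)$, for large $n$ and all $\lambda$ we get
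\[
|\Gamma_n^*(\lambda)-\Gamma_n(\lambda)|\le\epsilon L+\epsilon\lambda(e_n+b_n).
\]
Combining the two comparisons,
\[
\frac{b_n((1+2\epsilon)^2L)}{1+2\epsilon}-\epsilon(e_n+b_n)\le\beta_n\le b_n((1-\epsilon)L)+\epsilon(e_n+b_n).
\]
Apply Lemma~\ref{lem:ball}(b) and let $\epsilon\to0$.
\end{proof}

The integrand of $\Gamma_n^*$, including the factor $\frac14$, is at most $\min\{\lambda/h,(\lambda/2)^{1/2}\}$, and is asymptotic to $\lambda/h$ as $\lambda/h^2\to0$. For the standard normal distribution $h(x)\sim|x|$, and taking $\lambda$ large and fixed shows that $\beta_n\sim L_n$. For the standard exponential distribution, taking $\lambda$ small and fixed shows that $\beta_n\sim\log n$. In both cases $e_n$ is bounded, by (\ref{eq:en}). So, almost surely,
\[
\liminf\frac{T_n}{\log\log n}=1\quad\text{(normal)},\qquad\liminf\frac{T_n}{\log n}=1\quad\text{(exponential)}.
\]
For tails lighter than the normal, only the quantiles with tail probability between $1/n$ and $1/\log n$ affect the lower limit.

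\begin{corollary}
\label{cor:light}
Assume Condition~M with support $\re$. Suppose that $h$ is eventually monotone in each tail, and that $h(x)/|x|\to\infty$ as $|x|\to\infty$. Then, almost surely, $\liminf T_n=\liminf H_n$, where
\[
H_n=\int_{\xi_{1/n}}^{\xi_{1/\log n}}\frac{dx}{h(x)}+\int_{\xi_{1-1/\log n}}^{\xi_{1-1/n}}\frac{dx}{h(x)} .
\]
\end{corollary}
\begin{proof}
In the right tail, $-\log\{1-F(x)\}$ is a primitive of $h$. It therefore grows faster than $x^2$, and is at most $C+xh(x)=o(h(x)^2)$. The left tail is similar. Hence $R_n=\xi_{1-1/\log n}-\xi_{1/\log n}$ is $o(L^{1/2})$, and $L/h^2\to0$ uniformly on the range of integration in $H_n$.

Taking $\lambda=sL$ gives $\beta_n\ge(1-o(1))H_n-1/s$ for every fixed $s$. In the other direction, $\Gamma_n^*(\lambda)\le\lambda H_n+R_n(\lambda/2)^{1/2}$, so $\beta_n\le H_n+R_n^2/(8L)$. Finally $w(t)\to0$ as $|t|\to\infty$, so $e_n\to0$ by (\ref{eq:en}). Theorem~\ref{thm:explicit} now gives $b_n=(1+o(1))H_n+o(1)$, and Corollary~\ref{cor:value}(a) applies.
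\end{proof}

An integral can diverge although its increments over these windows stay bounded. This rules out a full converse to the limit theorem.

\begin{theorem}
\label{thm:example}
For every $\ell\in[0,\infty)$ there is a symmetric log-concave density on $\re$ with $J(F)=\infty$, such that $T_n\to\infty$ in probability but $\liminf T_n=\ell$ almost surely.
\end{theorem}
\begin{proof}
Define $\psi(t)=1$ for $0\le t\le1$, and recursively $\psi(t)=\psi(\log t)/t$ for $t>1$. This function is continuous and nonincreasing, and $t\psi(t)\to0$. Its primitive $\Psi(t)=\int_0^t\psi$ satisfies $\Psi(t)=1+\Psi(\log t)$ for $t\ge1$, so $\Psi(t)\to\infty$. Away from the break points, $D(t)=-t\psi'(t)/\psi(t)$ equals $1$ on $(1,e)$ and satisfies $D(t)=1+D(\log t)/\log t$ for $t>e$. By induction, $D\le2$.

Put $\chi=\ell\psi/2$ if $\ell>0$, and $\chi=\psi/(1+\Psi)$ if $\ell=0$. In both cases $\chi$ is nonincreasing, $t^3\chi(t)$ is nondecreasing, and
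\[
t\chi(t)\to0,\qquad\int_0^\infty\chi=\infty,\qquad\int_{\log t}^t\chi\to\ell/2 .
\]
Define a distribution, symmetric about zero, by
\[
f(\xi_u)=\int_0^u\chi\bigl(\log(1/s)\bigr)^{-1/2}\,ds,\qquad0<u\le1/2 .
\]
The function $u\mapsto f(\xi_u)$ is concave on $(0,1)$, and its derivative is $(\log f)'(\xi_u)$. So $f$ is log-concave, and Condition~M holds.

Now write $t=\log(1/u)$. Dominated convergence gives
\[
h(\xi_u)=\int_0^\infty\chi(t+y)^{-1/2}e^{-y}\,dy\sim\chi(t)^{-1/2}\qquad(t\to\infty),
\]
and $h$ increases with $t$. Since $|dx|=dt/h$, we have $|\xi_u|\sim\int_0^t\chi^{1/2}$. This tends to infinity and is $o(t^{1/2})$, while $h/t^{1/2}\to\infty$. So Corollary~\ref{cor:light} applies. Since $|dx|/h\sim\chi(t)\,dt$, we have $J(F)=\infty$ and
\[
H_n\sim2\int_{\log\log n}^{\log n}\chi\to\ell .
\]
Thus $\liminf T_n=\ell$ almost surely, and $b_n$ is bounded.

On the other hand, $J_n\to\infty$ and $\Lambda_n(1)\ge\frac12\log(1+2J_n)$, so $G_n\to\infty$ in probability. By (\ref{eq:couple}), (\ref{eq:error}) and (\ref{eq:lower}), the same is true of $T_n$.
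\end{proof}

For $\ell>0$, the integral of $1/h$ between $\xi_{1/n}$ and $\xi_{1-1/n}$ in these examples is asymptotic to $\ell\log^*n$. Here $\log^*n$ is the number of times that the logarithm must be applied to bring $n$ below~$1$.

\section{Densities with zeros}
\label{sec:zeros}

On a bounded support, $v_n+A_n\to0$. Almost sure divergence is nevertheless possible if the density vanishes at interior points, and it is then decided by the transience of a random walk.

For $0<u_1<\cdots<u_m<1$, the sequence $Z_n=(S_n(u_1),\ldots,S_n(u_m))$ is a centred random walk with bounded steps and nonsingular covariance. If $m\le2$, then $\liminf|Z_n|=0$ almost surely \citep{CF}. If $m\ge3$ and $a>0$, then almost surely
\begin{equation}
\label{eq:DE}
\liminf_{n\to\infty}\,n^{-1/2}(\log n)^a|Z_n|=\begin{cases}\infty&\text{if }a(m-2)>1,\\0&\text{if }a(m-2)\le1.\end{cases}
\end{equation}
For Brownian motion this is a case of the test of \citet{DE}. It transfers to $Z_n$, which can be coupled with a Brownian motion with almost sure error $o(n^{1/4})$ \citep{Ein}.

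The discrete case illustrates the mechanism. For a population with atoms $x_1<\cdots<x_{m+1}$ and $u_j=F(x_j)$, the proof of Theorem~2.6 of \citet{SJ} shows that eventually $T_n=\sum_{j=1}^m|S_n(u_j)|(x_{j+1}-x_j)^2$. So $T_n\to\infty$ almost surely if and only if there are at least three gaps. A zero of order greater than one behaves like a gap, whereas simple zeros have a different threshold.

\begin{theorem}
\label{thm:zeros}
Let $F$ be supported on a compact interval, with a density bounded above and below there by positive multiples of $\prod_{j=1}^m|x-z_j|^\alpha$. Here $m\ge1$, $\alpha\ge1$, and $z_1<\cdots<z_m$ are interior points. Then $n^{1/2}d_2(\hat F_n,F)\to\infty$ almost surely if $\alpha>1$ and $m\ge3$, or if $\alpha=1$ and $m\ge5$. In all other cases its lower limit is almost surely finite.
\end{theorem}
\begin{proof}
Put $u_j=F(z_j)$ and $\theta=\alpha/(1+\alpha)$. Then $q(u)\asymp(\min_j|u-u_j|)^{-\theta}$.

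\textbf{(a) Divergence.} Choose $a>1/(m-2)$, with $a<1/2$ if $\alpha=1$. By (\ref{eq:DE}), for every large $n$ there is a $j$ with $|S_n(u_j)|\ge n^{1/2}(\log n)^{-a}$. Bernstein's inequality on a grid of mesh $1/n$, together with the Borel--Cantelli lemma, shows that eventually
\[
\sup_u|S_n(u)|\le n^{3/5},\qquad\max_j\sup_{|u-u_j|\le n^{-1/4}}|S_n(u)-S_n(u_j)|\le n^{2/5}.
\]
In particular, $\tilde q\asymp q$ where $n^{-1/3}\le|u-u_j|\le n^{-1/4}$. Restricting the right-hand side of (\ref{eq:identity}) to this region gives
\[
T_n\ge c(\log n)^{-2a}\int_{n^{-1/3}}^{n^{-1/4}}s^{-2\theta}\,ds .
\]
The integral equals $(\log n)/12$ if $\alpha=1$, and grows like a power of $n$ if $\alpha>1$. So $T_n\to\infty$.

\textbf{(b) The remaining cases.} The zeros cut the support into $m+1$ intervals. Let $F^{(0)},\ldots,F^{(m)}$ be the conditional distributions on these intervals. Each has $J(F^{(j)})<\infty$, since the integrand defining $J(F^{(j)})$ is bounded. Let $\mathcal{G}$ be the $\sigma$-field recording which interval contains each $X_i$, $i\ge1$. Let $F_n^\circ$ be the mixture of the $F^{(j)}$ whose weights are the empirical proportions at time $n$.

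Theorem~5.1 of \citet{BL} states that $\ep d_2^2(\hat F_n,F)\le2J(F)/(n+1)$. Applying this to the subsample in each interval gives
\begin{equation}
\label{eq:cond}
\ep\{n\,d_2^2(\hat F_n,F_n^\circ)\mid\mathcal{G}\}\le2\sum_{j=0}^mJ(F^{(j)}).
\end{equation}
Let $\epsilon=|Z_n|/n$, and extend $Q$ to be constant on each side of $[0,1]$. Since $\sup|F_n^\circ-F|\le\epsilon$,
\[
d_2^2(F_n^\circ,F)\le\int_0^1\{Q(u+\epsilon)-Q(u-\epsilon)\}^2\,du .
\]
This is at most $C\epsilon$ for every $\alpha$, and at most $C\epsilon^2\log(2+1/\epsilon)$ when $\alpha=1$.

If $m\le2$, then $\epsilon\le1/n$ infinitely often. If $\alpha=1$ and $m\in\{3,4\}$, then $\epsilon\le(n\log n)^{-1/2}$ infinitely often, by (\ref{eq:DE}). In either case, $n\,d_2^2(F_n^\circ,F)$ is bounded along an infinite $\mathcal{G}$-measurable sequence of times. By (\ref{eq:cond}) and the conditional form of Fatou's lemma, $n\,d_2^2(\hat F_n,F_n^\circ)$ has an almost surely finite lower limit along that sequence. The triangle inequality completes the proof.
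\end{proof}

\end{document}
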